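\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Isotropic Curvature along a Training Run:\\ Can the Model Hold for More Than One Iteration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a loss function can obey the isotropic curvature model at more than one weight matrix. The model explains the Muon optimizer through super-quadratic growth of a curvature function, and at a single weight matrix any such growth is possible. We find that this freedom disappears at the next iterate. First, suppose that the model predicts the Taylor remainder along its own update within a factor $K$, on average, both before and after the step. Then the update rescales all but $O(\log 2K)$ singular values of the gradient by nearly the same factor, on average and regardless of the width. Next, we determine, up to a polynomial factor, the least $K$ that is compatible with optimal orthogonalization. It is $(\mathrm{AM}/\mathrm{GM})^{n/4}$, in terms of the arithmetic and geometric means of the $n$ singular values. Finally, we characterize, up to bounded distortion, all sets of weights on which the model can hold with growth $r^{2+\alpha}$: their distances must be Euclidean after being raised to some power strictly larger than $1+\alpha$. As a consequence, a sequence of $T$ bounded steps that obeys the model can travel a distance of order $T^h$ if and only if $h<1/(1+\alpha)$.
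\end{abstract}

\section{Introduction}
\label{sec:intro}

Few optimizers have reached large-scale training as quickly as Muon \cite{jordan}. Given the gradient $G=U\Sigma V^\top$ of a weight matrix, Muon steps along the orthogonalized gradient $\msgn(G)=UV^\top$, and this change has been reported to save a substantial fraction of the compute needed to train language models \cite{liu}. Since an entire training run is hard to analyze, much of the theory concentrates on one iteration. One replaces the loss by a local surrogate and asks which update minimizes it \cite{bernstein,su,du}.

The isotropic curvature model of Su \cite{su} is a particularly economical surrogate. It summarizes everything beyond the gradient by one increasing function $H$, which can be measured. Su proved that if $H$ grows super-quadratically, then the optimal update has a more homogeneous spectrum than the gradient, and that a sufficiently strong kink in $H$ makes orthogonalization optimal. On GPT-2, he observed growth of roughly $r^{2+\alpha}$ with $\alpha\approx0.2$. Later work has sharpened this picture. Xu \cite{xu} characterized exact optimality of orthogonalization for inputs of random length. Zeng \cite{zeng} determined, up to universal constants, how steep the kink must be for a given gradient, and computed the gain that orthogonalization forgoes at smaller slopes.

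These results take $H$ as given. At one weight matrix there is no harm in doing so, because the surrogate is itself a loss function for which the model is exact. However, the model is meant to describe a typical iteration, and each iteration starts where the previous one ended. The Taylor remainders at the two points belong to the same function, so they cannot be chosen independently. Su proposed extending the model to multiple iterations in order to analyze convergence. This raises a prior question, which to our knowledge has not been studied: at which collections of weights can the model be true at all?

In this paper, we answer this question for two iterates and for arbitrarily many. For two iterates, we show that the total amount of homogenization is at most logarithmic in the error of the model. The hypothesis concerns only the line along which the update moves, and only an average over iterations. For orthogonalization, we find the exact exponential rate at which the error must grow with the width. For many iterates, we consider the power law seen in the experiments. Here the model can remain valid indefinitely, even with relative error $O(\alpha)$, but only on sets with a fractal geometry, which we characterize. The characterization gives sharp exponents for how far the weights can travel and for how much independent runs can differ.

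The last result has roots in classical analysis. A gradient that is H\"older continuous with exponent larger than one is constant along any segment, while Whitney \cite{whitney} showed that arguments of this kind fail on fractal curves. Kovalev and Maldonado \cite{km} constructed convex functions whose gradients are quasiconformal and degenerate on prescribed small sets. Tyson and Wu \cite{tw} studied when a power larger than one of a metric is again comparable to a metric; such spaces are called snowflakes. Our characterization requires more, namely that this power be comparable to a \emph{Euclidean} metric, with constants that do not depend on the dimension. We credit the other ideas that we borrow at the places where they are used.

\section{Accuracy of the Isotropic Curvature Model}
\label{sec:model}

\subsection{Formulation}

Let $f(W)$ be the loss as a function of one weight matrix $W\in\R^{m\times n}$, with all other parameters held fixed. We do not assume that $f$ is convex, only that it is differentiable at the points where it is expanded. Its Taylor remainder at $W$ is
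\[
D_W(Q)=f(W-Q)-f(W)+\Tr(Q\nabla f(W)^\top).
\]
Let $\zeta$ be uniform on the unit sphere of $\R^n$, and write $\|\cdot\|$ for the Euclidean norm. The isotropic curvature model replaces $D_W(Q)$ by $\Phi_H(Q)=\E H(\|Q\zeta\|)$ and selects the update by solving
\begin{equation}\label{eq:icm}
\min_Q\ -\Tr(QG^\top)+\Phi_H(Q).
\end{equation}
For $K\ge1$, we say that the model is \emph{$K$-accurate at $W$} with curvature function $H$ if
\begin{equation}\label{eq:acc}
\Phi_H(Q)\le D_W(Q)\le K\Phi_H(Q)
\end{equation}
for all $Q$. Placing the whole factor $K$ on the right is only a normalization of $H$. Our examples will satisfy \eqref{eq:acc} in full, whereas our necessary conditions will use only part of it.

Accuracy at one point says nothing about $H$. For any $G$ and any $H$ satisfying Assumption~\ref{ass:sq} below, the loss $f(W)=\Tr(WG^\top)+\Phi_H(W)$ has gradient $G$ at the origin, and the model is exact there.

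\subsection{Growth Conditions}

For two iterates, we use the condition under which Su proved spectrum homogenization. It permits kinks of any size.

\begin{assumption}\label{ass:sq}
The function $H:[0,\infty)\to[0,\infty)$ is strictly increasing, $H(0)=0$, and $q(x)=H(\sqrt x)$ is convex.
\end{assumption}

For many iterates, we use a power law with exponent $p=2+\alpha$, where $\alpha>0$. We measure a change of weights by the root-mean-square change in the output of the layer,
\[
\rms{Q}=(\E\|Q\zeta\|^2)^{1/2}=\|Q\|_F/\sqrt n .
\]
The curvature function in \cite{su} is quadratic at small radii and must level off at large ones. We therefore impose the power law only in a window $0<r_0<r_1\le\infty$.

\begin{assumption}\label{ass:power}
At the point $W$, there is a constant $c_W>0$ such that \eqref{eq:acc} holds with $H(r)=c_Wr^{2+\alpha}$ for all $Q$ satisfying $r_0\le\rms Q\le r_1$.
\end{assumption}

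The constant $c_W$ may change over training, while $\alpha,K,r_0,r_1$ are shared by the points under consideration. The assumption remains true if $r_0$ is increased.

\section{Analysis over Multiple Iterations}
\label{sec:results}

The first two subsections concern the two endpoints of an update, and the third concerns arbitrary sets of weights. All proofs are deferred to Section~\ref{sec:proofs}.

\subsection{Spectrum Homogenization}
\label{sec:homog}

Let $G$ have nonzero singular values $\sigma_1,\dots,\sigma_k$, with $k\ge1$. Under Assumption~\ref{ass:sq}, the program \eqref{eq:icm} has a solution $Q$ with the same singular vectors as $G$ \cite{su}. We call such a solution aligned. Its corresponding singular values $s_1,\dots,s_k$ are positive, as we check in Section~\ref{sec:proofs}. We measure the total amount of homogenization by
\[
\Delta(G,Q)=k\log\frac{\mathrm{AM}(\sigma_1/s_1,\dots,\sigma_k/s_k)}{\mathrm{GM}(\sigma_1/s_1,\dots,\sigma_k/s_k)},
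\]
where AM and GM are the arithmetic and geometric means. This quantity ignores the learning rate and vanishes when $Q$ is proportional to $G$. If $\rho_i$ denotes $\sigma_i/s_i$ divided by the arithmetic mean, then $\Delta=\sum_i(\rho_i-1-\log\rho_i)$. Hence, for $0<\epsilon\le1$, at most $4\Delta/\epsilon^2$ indices satisfy $|\rho_i-1|>\epsilon$. For orthogonalization of a gradient with a spread-out spectrum, $\Delta$ is at least of order $k$.

Su intends the model to hold on average, so we state the first result in that form. Consider iterations $t=1,\dots,T$. Iteration $t$ starts at $W_t$ and takes an aligned solution $Q_t$ of \eqref{eq:icm} for a curvature function $H_t$ and a matrix $G_t\ne0$. After the step, the model may use a different curvature function $H_t^+$. The matrix $G_t$ is arbitrary, so it can be a mini-batch gradient or a momentum. The loss may also change with $t$, provided that $D_{W_t}$ and $D_{W_t-Q_t}$ in the $t$-th terms below refer to the same loss. We require that, for all $|\theta|\le3$,
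\begin{equation}\label{eq:avg}
\begin{aligned}
\sum_t\Phi_{H_t}(\theta Q_t)&\le\sum_tD_{W_t}(\theta Q_t)\le K\sum_t\Phi_{H_t}(\theta Q_t),\\
\sum_t\Phi_{H_t^+}(\theta Q_t)&\le\sum_tD_{W_t-Q_t}(\theta Q_t)\le K\sum_t\Phi_{H_t^+}(\theta Q_t).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:homog}
Let all $H_t$ and $H_t^+$ satisfy Assumption~\ref{ass:sq}, and suppose that \eqref{eq:avg} holds. Let $\pi_t$ be weights proportional to $\Phi_{H_t}(Q_t)$ that sum to one. Then
\[
\sum_t\pi_t\,\Delta(G_t,Q_t)\le12\log(2K).
\]
If $K=1$, then every $Q_t$ is proportional to $G_t$.
\end{theorem}

The bound depends neither on the dimensions nor on the curvature functions. Taking $T=1$, a model that is accurate at both ends of its own step can treat only $O(\log 2K)$ singular values substantially differently from gradient descent. To reshape a constant fraction of the spectrum, it must be wrong at one of the two ends by a factor exponential in the rank.

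\begin{remark}
Real losses are sensitive to the orientation of an update \cite{zeng}, and real inputs are anisotropic \cite{du}. Condition \eqref{eq:avg} makes no comparison between different directions, apart from $Q_t$ and $-Q_t$. It involves the loss on one line segment per iteration.
\end{remark}

\subsection{Orthogonalization}
\label{sec:orth}

For orthogonalization, we can identify the exponential rate. Let $m\ge n\ge2$, let $G$ have full rank and condition number $\kappa$, and write
\[
\Delta(G)=\Delta(G,\msgn(G))=n\log\frac{\mathrm{AM}(\sigma_1,\dots,\sigma_n)}{\mathrm{GM}(\sigma_1,\dots,\sigma_n)}.
\]
Define $K^\star(G)$ as the infimum of those $K$ for which there are a loss $f$, a point $W$ with $\nabla f(W)=G$, and functions $H,H^+$ satisfying Assumption~\ref{ass:sq} with the following two properties. First, $Q=c\cdot\msgn(G)$ solves \eqref{eq:icm} for some $c>0$. Second, the model is $K$-accurate at $W$ with $H$ and at $W-Q$ with $H^+$.

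\begin{theorem}\label{thm:orth}
For every such $G$,
\[
\frac1{\sqrt2}\,e^{\Delta(G)/4}\ \le\ K^\star(G)\ \le\ 33\,n\sqrt\kappa\;e^{\Delta(G)/4}.
\]
The upper bound is achieved with a convex loss.
\end{theorem}

For example, let $n=768$, and let half of the singular values equal $1$ and the other half equal $4$. Then $\mathrm{AM}/\mathrm{GM}=5/4$ and $K^\star(G)>10^{18}$. Su's theorem provides curvature functions for which orthogonalizing this gradient is optimal. By Theorem~\ref{thm:orth}, no loss can agree with one of them before the step, and with any super-quadratic model after it, even to within eighteen orders of magnitude. Letting $n\to\infty$ in this example also shows that the logarithm in Theorem~\ref{thm:homog} is the right order, and that the constant $12$ cannot be lowered below $4$.

\subsection{Geometry of the Iterates}
\label{sec:geometry}

A mild power law survives the two-point test, so we now ask how long it can persist. The next theorem gives a necessary and sufficient condition. Below, $i$ and $j$ range over a finite set.

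\begin{theorem}\label{thm:snow}
Fix $\alpha>0$.
\begin{itemize}
\item[(a)] For every $K\ge1$, there are $\beta>\alpha$ and $C<\infty$, depending only on $\alpha$ and $K$, with the following property. Suppose that one loss satisfies Assumption~\ref{ass:power} at each of the points $W_i$, and that $r_0\le\rms{W_i-W_j}\le r_1/3$ for $i\ne j$. Then there are vectors $v_i$ in a Euclidean space such that
\begin{equation}\label{eq:snow}
\rms{W_i-W_j}^{1+\beta}\le\|v_i-v_j\|\le C\rms{W_i-W_j}^{1+\beta}.
\end{equation}
\item[(b)] For every $\beta>\alpha$, there is $K$, depending only on $\alpha$ and $\beta$, with the following property. Given any distinct Euclidean vectors $v_i$ and any $n$, there are matrices $W_i\in\R^{m\times n}$, for some $m$, with
\[
\rms{W_i-W_j}^{1+\beta}=\|v_i-v_j\|,
\]
and a loss $f(W)=\E L_\zeta(W\zeta)$ with convex $L_\zeta$, such that the model is $K$-accurate at every $W_i$ with one function $H(r)=cr^{2+\alpha}$. Each $W_i-W_j$ is a multiple of a matrix with orthonormal columns. For fixed $\beta$, one can take $K=1+O(\alpha)$ as $\alpha\to0$.
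\end{itemize}
\end{theorem}

Thus, up to bounded distortion of distances, the sets on which the model can hold are exactly the snowflakes of Euclidean sets with exponent $1/(1+\beta)<1/(1+\alpha)$. None of the constants depends on the size of the layer or the number of points. Inequality \eqref{eq:snow} with $\beta=\alpha$ is easy, since the gradients can serve as the $v_i$. The work in Part (a) lies in making $\beta$ strictly larger, and this is what makes the two parts match.

\begin{remark}\label{rem:snow}
Part (a) uses Assumption~\ref{ass:power} only for $Q$ in the span of the differences $W_i-W_j$. In Part (b), the order of $K-1$ is optimal, because two points already force $K\ge3^{\alpha/3}$. If one gives up the per-sample form of $f$ and the orthonormal columns, Part (b) holds for any shape with $mn$ at least the number of points.
\end{remark}

Every inequality among Euclidean distances now becomes a constraint on training. We give two examples, in which $\beta>\alpha$ is the exponent from Part (a) and $C'$ depends only on $\alpha$ and $K$. The triangle inequality yields a speed limit.

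\begin{corollary}\label{cor:speed}
Let $W_0,\dots,W_T$ have diameter at most $r_1/3$ and steps $\rms{W_t-W_{t-1}}\le r_0$. If one loss satisfies Assumption~\ref{ass:power} at all but $N$ of these iterates, then
\[
\rms{W_T-W_0}\le C'r_0\big(T^{1/(1+\beta)}+N\big).
\]
Conversely, for each $0<h<1/(1+\alpha)$ there is $K$ such that, for every $T$, some convex loss satisfies Assumption~\ref{ass:power} at all scales along a sequence with $\rms{W_s-W_t}=|s-t|^h$.
\end{corollary}

The Efron--Stein inequality limits the accumulation of sampling noise.

\begin{corollary}\label{cor:noise}
Let a checkpoint $W$ be a function of $T$ independent mini-batches from a finite dataset, and suppose that replacing one mini-batch moves $W$ by at most $r_0$. Suppose that the possible values of $W$ have diameter at most $r_1/3$ and that one loss satisfies Assumption~\ref{ass:power} at each of them. Then an independent copy $W'$ satisfies
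\[
\big(\E\rms{W-W'}^2\big)^{1/2}\le C'r_0\,T^{1/(2+2\beta)}.
\]
Conversely, every positive exponent below $1/(2+2\alpha)$ is attained, with $K$ independent of $T$.
\end{corollary}

For $\alpha=0.2$, the two critical exponents are $5/6$ and $5/12$. Steady drift has exponent $1$ in the first corollary, and a sum of independent contributions has exponent $1/2$ in the second. Both are possible under quadratic curvature. Neither can persist across a wide window in which the super-quadratic model is accurate.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Sections~\ref{sec:homog} and~\ref{sec:orth}}

The proof of Theorem~\ref{thm:homog} compares two estimates of how fast the penalty grows when the update is stretched. Accuracy at both endpoints gives an upper bound. This bound does not use the optimality of $Q_t$.

\begin{lemma}\label{lm:two}
Let all $H_t$ and $H_t^+$ satisfy Assumption~\ref{ass:sq}, suppose that \eqref{eq:avg} holds, and put $\phi(\theta)=\sum_t\Phi_{H_t}(\theta Q_t)$. Then
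\[
\phi(1+\delta)\le K(1+K\delta)^2\phi(1)\qquad\text{for }0\le\delta\le2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:two}]
Let $u(\theta)=\sum_tD_{W_t}(\theta Q_t)$ and $v(\delta)=\sum_tD_{W_t-Q_t}(\delta Q_t)$. Two remainders of the same loss differ by an affine function, and $v(0)=0$. So there is a number $a$ with
\[
u(1+\delta)=u(1)+a\delta+v(\delta)\qquad\text{for all }\delta.
\]
Put $b=\frac14\sum_t\Phi_{H_t^+}(2Q_t)$. Since $H_t^+(r)/r^2$ is nondecreasing, \eqref{eq:avg} gives $v(\delta)\le Kb\delta^2$ for $|\delta|\le2$. Taking $\delta=-1/K$ and using $u(1-1/K)\ge0$, we get
\[
a\le Ku(1)+b.
\]
Taking $\delta=-2$ instead, we get $4b\le v(-2)=u(-1)-u(1)+2a$. Together with $u(\pm1)\le K\phi(1)$, these imply
\[
2b\le u(-1)+(2K-1)u(1)\le2K^2\phi(1).
\]
Hence $b\le K^2\phi(1)$ and $a\le2K^2\phi(1)$. It follows that $\phi(1+\delta)\le u(1+\delta)\le(K+2K^2\delta+K^3\delta^2)\phi(1)$.
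\end{proof}

For the lower bound, we need a tail estimate that is uniform in the matrix and in the dimension. Its proof adapts to the sphere the induction of Block and Savits \cite{bs} for distributions with increasing failure rate average.

\begin{lemma}\label{lm:dilate}
Let $R=\|Q\zeta\|$ for any matrix $Q$. Then $\PP(R>r)^{1/2}\le\PP(2R>r)$ for all $r\ge0$. Consequently, every continuous nondecreasing $\psi$ with $\psi(0)=0$ satisfies
\[
\big(\E\psi(R)^2\big)^{1/2}\le\E\psi(2R).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:dilate}]
The second claim follows from the first by applying Minkowski's integral inequality to $\psi(R)=\int\mathbf 1\{R>r\}\,\mathrm d\psi(r)$. We prove the first by induction on $n$. It is trivial for $n=1$, where $R$ is constant.

Let $n\ge2$. After a rotation, $R^2=\sum_ix_i\zeta_i^2$ with $x_1\ge x_i\ge0$ for all $i$. Put $Y=|\zeta_1|$. Then
\[
R^2=x_1Y^2+(1-Y^2)\tilde R^2,
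\]
where $\tilde R$ is independent of $Y$, has the same form in dimension $n-1$, and satisfies $\tilde R^2\le x_1$. The function $y\mapsto\PP(Y>y)$ is log-concave on $[0,1)$. Indeed, for $n\ge3$ the density of $Y$ is proportional to the log-concave function $(1-y^2)^{(n-3)/2}$, and for $n=2$ the tail $\frac2\pi\arccos y$ is concave. Since $\PP(Y>0)=1$, we obtain $\PP(Y>y)^{1/2}\le\PP(2Y>y)$. Applying Minkowski's inequality to the indicators of superlevel sets shows that every nondecreasing $g:[0,1]\to[0,1]$ satisfies
\begin{equation}\label{eq:Y}
\big(\E g(Y)^2\big)^{1/2}\le\E g(\min\{2Y,1\}).
\end{equation}

Take $g(y)=\PP(x_1y^2+(1-y^2)\tilde R^2>r^2)^{1/2}$, which is nondecreasing because $\tilde R^2\le x_1$. The left side of \eqref{eq:Y} is then $\PP(R>r)^{1/2}$. By the induction hypothesis,
\[
g(y)\le\PP\big(x_1y^2+4(1-y^2)\tilde R^2>r^2\big).
\]
For $y=\min\{2Y,1\}$ we have $Y\le y\le2Y$, so $x_1y^2+4(1-y^2)\tilde R^2\le4R^2$. Thus the right side of \eqref{eq:Y} is at most $\PP(2R>r)$.
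\end{proof}

\begin{lemma}\label{lm:growth}
Let $H$ satisfy Assumption~\ref{ass:sq}, and let $Q$ be an aligned solution of \eqref{eq:icm} with $G\ne0$. Then
\begin{equation}\label{eq:g1}
\Phi_H(3Q)\ge\tfrac54\,e^{\Delta(G,Q)/4}\,\Phi_H(Q)>0.
\end{equation}
If $G$ has full column rank and $Q=c\cdot\msgn(G)$, then also, for all $\delta\ge0$,
\begin{equation}\label{eq:g2}
\Phi_H((1+\delta)Q)\ge2\delta\,e^{\Delta(G)/2}\,\Phi_H(Q).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:growth}]
Since $H(r)=O(r^2)$ near zero and $G\ne0$, we have $Q\ne0$. So $X=\|Q\zeta\|^2$ is positive almost surely, and $\Phi_H(Q)>0$. For finite convex integrands, a subgradient of the expectation is the expectation of a measurable choice of subgradients \cite{bertsekas}. The optimality condition therefore reads
\[
G=2Q\,\E[w\zeta\zeta^\top],\qquad w=w(\zeta)\in\partial q(X).
\]
The variable $w$ is bounded, and $Xw\ge q(X)>0$ by convexity. Put $\bar w=w/\E w$ and $B=n\E[\bar w\zeta\zeta^\top]$. Then $B$ is positive definite, $\Tr B=n$, and $G$ is a positive multiple of $QB$. Multiply this relation by the $i$-th left singular vector of $G$, for $i\le k$. It shows that $s_i>0$ and that the $i$-th right singular vector is an eigenvector of $B$, with eigenvalue $\lambda_i$ equal to a common multiple of $\sigma_i/s_i$. Let $\lambda_{k+1},\dots,\lambda_n$ be the other eigenvalues. Using $x-1\ge\log x$ twice,
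\begin{equation}\label{eq:det}
-\log\det B=\sum_{i=1}^n(\lambda_i-1-\log\lambda_i)\ge\sum_{i=1}^k(\lambda_i-1-\log\lambda_i)\ge\Delta(G,Q).
\end{equation}

Next we bound $\bar w$ from below, following Zeng \cite[Section 3]{zeng}, who proved the $L^\infty$ bound in \eqref{eq:wnorm}. Let $Z=\zeta^\top B^{-1}\zeta$. Then $\E[\bar wZ]=1$, and evaluating the Gaussian integral with covariance $B$ in polar coordinates gives $\E Z^{-n/2}=\sqrt{\det B}$. Jensen's inequality under the density $\bar w$ gives $\E[\bar wZ^{-n/4}]\ge1$ and $\E[\bar wZ^{-n/2}]\ge1$. By H\"older's inequality and \eqref{eq:det},
\begin{equation}\label{eq:wnorm}
\|\bar w\|_{L^2}\ge e^{\Delta(G,Q)/4},\qquad\|\bar w\|_{L^\infty}\ge e^{\Delta(G,Q)/2}.
\end{equation}

To prove \eqref{eq:g1}, let $x_0=\E[\bar wX]$ and choose $w_0\in\partial q(x_0)$. By the monotonicity of $\partial q$,
\[
\E[w^2(X-x_0)]=\E[w(w-w_0)(X-x_0)]\ge0.
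\]
The Cauchy--Schwarz inequality then gives $x_0\|w\|_{L^2}\le\|Xw\|_{L^2}$, that is,
\[
\|\bar w\|_{L^2}\,\E[Xw]\le\|Xw\|_{L^2}.
\]
On the left, $\E[Xw]\ge\Phi_H(Q)$. On the right, convexity gives $\frac54Xw\le q(\frac94X)=H(\frac32\|Q\zeta\|)$, so Lemma~\ref{lm:dilate} yields $\frac54\|Xw\|_{L^2}\le\Phi_H(3Q)$. With \eqref{eq:wnorm}, this proves \eqref{eq:g1}.

In the case of \eqref{eq:g2}, $X=c^2$ is constant. Convexity gives $q((1+\delta)^2c^2)\ge2\delta c^2\|w\|_{L^\infty}$ and $q(c^2)\le c^2\E w$. The claim follows from the second bound in \eqref{eq:wnorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
Sum \eqref{eq:g1} over $t$ and apply Lemma~\ref{lm:two} with $\delta=2$:
\[
\sum_t\pi_te^{\Delta(G_t,Q_t)/4}\le\frac45\cdot\frac{\phi(3)}{\phi(1)}\le\frac45K(1+2K)^2\le(2K)^3.
\]
Jensen's inequality gives the first claim.

If $K=1$, then $\phi(3)\le9\phi(1)$. Since $H_t(3r)\ge9H_t(r)$ for all $r$, continuity forces equality at $r=\|Q_t\zeta\|$ for every $t$ and every unit $\zeta$. In particular, equality holds at $r=\|Q_t\|_{\mathrm{op}}$. The convex function $H_t(\sqrt x)$ is therefore linear on $[0,9\|Q_t\|_{\mathrm{op}}^2]$. Hence $w$ is constant in the optimality condition, and $Q_t$ is proportional to $G_t$.
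\end{proof}

The upper bound in Theorem~\ref{thm:orth} uses the following result.

\begin{lemma}[Zeng {\cite[Theorem 3.1]{zeng}}]\label{lm:zeng}
Let $n\ge2$, and let $B$ be a positive definite $n\times n$ matrix with trace $n$. There is a measurable function $\omega$ on the sphere such that $n\E[\omega(\zeta)\zeta\zeta^\top]=B$ and $0\le\omega\le500n/\sqrt{\det B}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
For the lower bound, compare \eqref{eq:g2} with Lemma~\ref{lm:two} at $T=1$ and $\delta=1/K$. This gives $(2/K)e^{\Delta(G)/2}\le4K$, as required.

For the upper bound, note that $G$, $f$, $H$, and $H^+$ can be multiplied by a common constant. So we may assume that the smallest singular value of $G$ is $2$. Let $P=\msgn(G)$, $S=(G^\top G)^{1/2}$, and $\tau=\Tr S$. Apply Lemma~\ref{lm:zeng} to
\[
B=\frac{nS-2I}{\tau-2}\succeq\Big(1-\frac1n\Big)\frac{nS}{\tau},
\]
whose determinant is at least $e^{-\Delta(G)}/4$. Since $\tau/2\le n\kappa$, the function $w=1+(\tau-2)\omega/2$ satisfies
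\[
2\E[w\zeta\zeta^\top]=S,\qquad1\le w\le M^2,\qquad\text{where }M=\big(1+1000n^2\kappa e^{\Delta(G)/2}\big)^{1/2}.
\]
Define
\[
H(r)=r^2+M^2(r^2-1)_++(M^3-M^2)(r-1)_+^2,\qquad\tilde H(r)=r^2+M^3\Big(r-1+\frac1M\Big)_+^2.
\]
Both satisfy Assumption~\ref{ass:sq}, because $x\mapsto(\sqrt x-a)_+^2$ is convex for $a\ge0$. For $q(x)=H(\sqrt x)$ we have $\partial q(1)=[1,1+M^2]$. Thus $G=2P\,\E[w\zeta\zeta^\top]$ is a subgradient of $\Phi_H$ at $P$, and $P$ solves \eqref{eq:icm}.

Let $f(W)=\Tr(WG^\top)+\Phi_{\tilde H}(W)$, which is convex and continuously differentiable. At the origin, its gradient is $G$ and its remainder is $\Phi_{\tilde H}$. For $r\le1$ we have $r-1+1/M\le r/M$, so $H(r)\le\tilde H(r)\le(1+M)H(r)$. For $r\ge1$ we have $\tilde H(r)=H(r)+M$ and $H(r)\ge1$, so the same bounds hold. The model is therefore $(1+M)$-accurate at the origin.

At $-P$, the remainder $D_{-P}(Q)$ is the expected Taylor remainder of the function $z\mapsto\tilde H(\|z\|)$ at the unit vector $P\zeta$, with increment $e=Q\zeta$. This function is a convex function of $\|z\|^2$ whose derivative at $\|z\|^2=1$ is $1+M^2$. Hence its remainder is at least $(1+M^2)\|e\|^2$. The squared distance to a ball has a $2$-Lipschitz gradient, so the remainder is at most $(1+M^3)\|e\|^2$. The model is therefore $M$-accurate at $-P$ with $H^+(r)=(1+M^2)r^2$. We conclude that $K^\star(G)\le1+M\le33n\sqrt\kappa\,e^{\Delta(G)/4}$.
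\end{proof}

\subsection{Proofs for Section~\ref{sec:geometry}}

Recall that $p=2+\alpha$. We may assume that there are at least two points. Let $\mu_p$ be the $p$-th absolute moment of a standard normal variable. Then
\begin{equation}\label{eq:mom}
\rms Q^p\le\E\|Q\zeta\|^p\le\mu_p\rms Q^p.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, note that $\|Q\zeta\|^2/\|Q\|_F^2$ is a convex combination of the $\zeta_i^2$ in a suitable basis, so $\E\|Q\zeta\|^p\le\|Q\|_F^p\,\E|\zeta_1|^p$. Splitting a standard Gaussian vector into its length and direction gives $n^{p/2}\E|\zeta_1|^p\le\mu_p$.

Both parts of Theorem~\ref{thm:snow} pass through finite first-order data. These consist of distinct points $x_i$ and vectors $g_i$ in a finite-dimensional Euclidean space $E$, together with numbers $f_i$. We write
\[
d_{ij}=\|x_i-x_j\|,\qquad\ell_i(y)=f_i+\langle g_i,y-x_i\rangle,\qquad D_{ij}=f_j-\ell_i(x_j).
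\]
Note that $D_{ij}+D_{ji}=\langle g_j-g_i,x_j-x_i\rangle$. For Part (a), the relevant conditions are
\begin{equation}\label{eq:data}
D_{ij}\ge d_{ij}^p,\qquad\|g_i-g_j\|\le\Lambda d_{ij}^{p-1}\qquad\text{for all }i,j.
\end{equation}
They imply $\|g_i-g_j\|\ge2d_{ij}^{p-1}$, and in particular $\Lambda\ge2$.

The main step is to show that, at every scale, the space can be contracted near all of the gradients at once without moving any of them far. We write $\ball(g,r)$ for the closed ball.

\begin{lemma}\label{lm:contract}
Under \eqref{eq:data}, there is $\rho=\rho(p,\Lambda)<1$ with the following property. For each $r>0$, there is a map $F_r:E\to E$ that, for every $i$, sends $\ball(g_i,r)$ into $\ball(g_i,4r)$ and is $\rho$-Lipschitz on $\ball(g_i,r)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:contract}]
Put $\theta=1/(p-1)\in(0,1)$ and $c=(2\Lambda)^{-1-\theta}/4$. Consider the convex function
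\[
\Psi=\max_j\psi_j,\qquad\psi_j(y)=\langle x_j,y\rangle-f_j+c\|y-g_j\|^{1+\theta}.
\]
Suppose that $y\in\ball(g_i,r)$ and $d_{ij}^{p-1}>2r$. Then $\|y-g_j\|\le2\Lambda d_{ij}^{p-1}$, and since $(p-1)(1+\theta)=p$,
\[
\psi_j(y)-\psi_i(y)\le\langle x_j-x_i,y-g_i\rangle-D_{ij}+c\|y-g_j\|^{1+\theta}\le\Big(\frac12-1+\frac14\Big)d_{ij}^p<0.
\]
So, on $\ball(g_i,r)$, the maximum may be restricted to those $j$ with $d_{ij}^{p-1}\le2r$. This has two consequences. First, taking $r$ small shows that $\nabla\Psi(g_i)=x_i$. Second, for any $r>0$, each remaining $j$ satisfies $\ball(g_i,r)\subset\ball(g_j,3\Lambda r)$. The function $\|z\|^{1+\theta}$ is continuously differentiable, and its Hessian away from zero is at least $\theta\|z\|^{\theta-1}I$. Therefore, with $\nu=c\theta(3\Lambda)^{\theta-1}\le1$,
\begin{equation}\label{eq:strong}
\Psi\text{ is }\nu r^{\theta-1}\text{-strongly convex on }\ball(g_i,r),\qquad\text{for all }i\text{ and }r>0.
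\end{equation}

Define $\eta\in(0,1)$ by $\eta^{1-\theta}=\nu/8$. This is where we use $\alpha>0$. Given $r$, put $s=r/\eta$ and $\lambda=\eta s^{1-\theta}$. Choose a maximal $s$-separated subset of the $g_i$. Since $d_{ij}\le\|g_i-g_j\|^\theta$, the map $g_i\mapsto x_i$ is $s^{\theta-1}$-Lipschitz on this subset. By Kirszbraun's theorem \cite{kirszbraun}, it extends to a map $A:E\to E$ with the same Lipschitz constant. Each $g_i$ lies within distance $s$ of the subset, so $\|A(g_i)-x_i\|\le2s^\theta$ for every $i$. In other words,
\[
\lambda A\text{ is }\eta\text{-Lipschitz},\qquad\lambda\|A(g_i)-x_i\|\le2r.
\]

Let $\prox=(\mathrm{id}+\lambda\partial\Psi)^{-1}$ be the proximal map of $\lambda\Psi$, which is $1$-Lipschitz, and define
\[
F_r(y)=\prox(y+\lambda A(y)).
\]
Because $\prox(g_i+\lambda x_i)=g_i$, every $y\in\ball(g_i,r)$ satisfies
\[
\|F_r(y)-g_i\|\le\|y-g_i+\lambda(A(y)-x_i)\|\le(1+\eta)r+2r\le4r.
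\]
Now let $y,y'\in\ball(g_i,r)$. Both images lie in $\ball(g_i,4r)$, where $\partial\Psi$ is strongly monotone by \eqref{eq:strong}. Hence
\[
\big(1+\lambda\nu(4r)^{\theta-1}\big)\|F_r(y)-F_r(y')\|\le\|y-y'+\lambda(A(y)-A(y'))\|\le(1+\eta)\|y-y'\|.
\]
Finally, $\lambda\nu(4r)^{\theta-1}=4^{\theta-1}\nu\eta^\theta\ge2\eta$. We may thus take $\rho=(1+\eta)/(1+2\eta)$.
\end{proof}

We now compose these contractions and add up the results over all scales. Weighted sums over scales are a standard device for snowflake embeddings \cite{assouad}. Here we use one to raise the exponent of the distance instead of lowering it.

\begin{proof}[Proof of Theorem~\ref{thm:snow}(a)]
Translate so that one of the $W_i$ is zero. Let $E$ be their span, with norm $\rms\cdot$. Put $x_i=W_i$, $f_i=f(W_i)$, and $c_i=c_{W_i}$, and let $g_i$ be the gradient of $f|_E$ at $x_i$ for this inner product. By \eqref{eq:mom}, with $K'=\mu_pK$,
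\[
c_i\|y-x_i\|^p\le f(y)-\ell_i(y)\le K'c_i\|y-x_i\|^p\qquad\text{if }r_0\le\|y-x_i\|\le r_1.
\]
Rescale $f$ so that $\min_ic_i=1$. Then $D_{ij}\ge d_{ij}^p$. For $i\ne j$, write $d=d_{ij}$ and let $y=x_j+2de$, where $e$ is the unit vector along $g_j-g_i$. Then $d\le\|y-x_i\|\le3d$, and
\[
K'c_i(3d)^p\ge f(y)-\ell_i(y)=f(y)-\ell_j(y)+D_{ij}+2d\|g_j-g_i\|\ge c_j(2d)^p+2d\|g_j-g_i\|.
\]
Choosing $i$ with $c_i=1$ shows that all $c_j$ are at most $K'(3/2)^p$. The same display then gives \eqref{eq:data} with $\Lambda=5^pK'^2$.

Choose an integer $k_0$ with $8^{k_0}\le\min_{i\ne j}\|g_i-g_j\|$. Define
\[
z_i^k=g_i\quad(k\le k_0),\qquad z_i^{k+1}=F_{8^k}(z_i^k)\quad(k\ge k_0).
\]
By induction and Lemma~\ref{lm:contract}, $\|z_i^k-g_i\|\le8^k/2$ for all $k$. Fix $i\ne j$, put $\delta=\|g_i-g_j\|$, and let $l$ be the integer with $2\delta\le8^l<16\delta$. Then $l>k_0$. For $k\le l$,
\begin{equation}\label{eq:fine}
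\|(z_i^k-z_j^k)-(g_i-g_j)\|\le8^k\le16\delta\cdot8^{k-l}.
\end{equation}
For $k\ge l$, both $z_i^k$ and $z_j^k$ lie in $\ball(g_i,8^k)$, on which $F_{8^k}$ is $\rho$-Lipschitz. Therefore
\begin{equation}\label{eq:coarse}
\|z_i^k-z_j^k\|\le17\delta\,\rho^{k-l}\qquad(k\ge l).
\end{equation}

Choose $b=8^\epsilon$ with $\epsilon>0$ so small, depending only on $\rho$, that
\[
b\rho<1,\qquad(b-1)\Big(\frac{16}7+\frac{17}{1-b\rho}\Big)\le\frac12.
\]
Fix an index $o$, and set
\[
v_i=(b-1)\sum_{k\in\mathbb Z}b^k(z_i^k-z_o^k).
\]
The series converges at $-\infty$ because $b>1$, and at $+\infty$ by \eqref{eq:coarse}. Since $(b-1)\sum_{k<l}b^k=b^l$, using \eqref{eq:fine} for $k<l$ and \eqref{eq:coarse} for $k\ge l$ gives
\[
\|v_i-v_j-b^l(g_i-g_j)\|\le\tfrac12b^l\delta.
\]
Moreover, $(2\delta)^\epsilon\le b^l\le(16\delta)^\epsilon$. Hence $\frac12\delta^{1+\epsilon}\le\|v_i-v_j\|\le\frac32\,16^\epsilon\delta^{1+\epsilon}$. As $2d_{ij}^{1+\alpha}\le\delta\le\Lambda d_{ij}^{1+\alpha}$, this is \eqref{eq:snow} with $1+\beta=(1+\alpha)(1+\epsilon)$.
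\end{proof}

For Part (b), we first extend suitable data to a convex function. Extension by an envelope of model functions is standard in convex interpolation; see, for example, \cite{alm}.

\begin{lemma}\label{lm:extend}
Suppose that $D_{ij}=d_{ij}^p$ and $\|g_i-g_j\|\le2\chi d_{ij}^{p-1}$ for all $i,j$, where $\chi\ge1$. Let $c=2^{-p}$ and $K=(8\chi)^p$. Then the convex function $L(y)=\max_j\{\ell_j(y)+c\|y-x_j\|^p\}$ satisfies
\begin{equation}\label{eq:sandwich}
c\|y-x_i\|^p\le L(y)-\ell_i(y)\le Kc\|y-x_i\|^p\qquad\text{for all }i\text{ and }y.
\end{equation}
If $\alpha\le1$ and $\epsilon=16\alpha+8\sqrt{\chi^2-1}<1$, one may instead take $c=1-\epsilon$ and $K=(1+\epsilon)/(1-\epsilon)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:extend}]
The lower bound comes from the term $j=i$. For the upper bound, fix $j\ne i$, and put $r=\|y-x_i\|$ and $s=\|y-x_j\|$. We have
\[
\ell_j(y)-\ell_i(y)=\langle g_j-g_i,y-x_i\rangle-d_{ij}^p.
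\]
By homogeneity, we may assume $d_{ij}=1$. Since $2^{-p}s^p\le(r^p+1)/2$,
\[
\ell_j(y)-\ell_i(y)+2^{-p}s^p\le\tfrac12(4\chi r-1)+\tfrac12r^p\le(4\chi r)^p,
\]
where we used $x-1\le x^p$ for $x\ge0$. This proves the first claim.

For the second, the component of $g_j-g_i$ along the unit vector $x_j-x_i$ is $D_{ij}+D_{ji}=2$. Its orthogonal component thus has norm at most $2\sqrt{\chi^2-1}$, and
\[
\ell_j(y)-\ell_i(y)\le r^2-s^2+2r\sqrt{\chi^2-1}.
\]
The function $\omega(x)=x^p-x^2$ has derivative $\alpha x^{1+\alpha}+2x(x^\alpha-1)$. Using $|x^\alpha-1|\le\alpha|\log x|\max\{1,x^\alpha\}$, we get $|\omega'(x)|\le2\alpha\max\{1,x^p\}$. Let $u=\max\{r,s\}$. Then $u\ge1/2$, $|r-s|\le1$, and $p\le3$, so $|\omega(s)-\omega(r)|\le16\alpha u^p$ and $2r\le8u^p$. It follows that
\[
\ell_j(y)-\ell_i(y)+s^p-r^p\le\omega(s)-\omega(r)+2r\sqrt{\chi^2-1}\le\epsilon(r^p+s^p),
\]
which rearranges to the second claim.
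\end{proof}

The points $x_i$ below are Schoenberg's embedding of a Euclidean snowflake \cite{schoenberg}. The gradients are the same embedding with a larger exponent.

\begin{proof}[Proof of Theorem~\ref{thm:snow}(b)]
For $0<s<1$ and $x\ge0$, we have
\[
\int_0^\infty(1-e^{-\tau x})\tau^{-s}\,\frac{\mathrm d\tau}\tau=\gamma(s)x^s,\qquad\gamma(s)=\frac{\Gamma(1-s)}s.
\]
The matrix with entries $\frac12e^{-\tau\|v_i-v_j\|^2}$ is positive semidefinite. Let $a_i(\tau)$ be the columns of its square root, so that $\|a_i(\tau)-a_j(\tau)\|^2=1-e^{-\tau\|v_i-v_j\|^2}$. Fix an index $o$, and regard
\[
e_i^s(\tau)=\tau^{-s/2}(a_i(\tau)-a_o(\tau))
\]
as a vector-valued element of $L^2(\mathrm d\tau/\tau)$. Then $\|e_i^s-e_j^s\|^2=\gamma(s)\|v_i-v_j\|^{2s}$.

Let $s_0=1/(1+\beta)$, $s_2=(1+\alpha)s_0$, and $s_1=(s_0+s_2)/2=ps_0/2$. All three lie in $(0,1)$ because $\beta>\alpha$. Define
\[
x_i=\frac{e_i^{s_0}}{\sqrt{\gamma(s_0)}},\qquad g_i=\frac{2\sqrt{\gamma(s_0)}}{\gamma(s_1)}\,e_i^{s_2},\qquad f_i=\frac{\|e_i^{s_1}\|^2}{\gamma(s_1)}.
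\]
Then $d_{ij}^{1+\beta}=\|v_i-v_j\|$. The identity $\langle e_i^{s_2},e_j^{s_0}\rangle=\langle e_i^{s_1},e_j^{s_1}\rangle$ gives
\[
D_{ij}=\frac{\|e_j^{s_1}-e_i^{s_1}\|^2}{\gamma(s_1)}=d_{ij}^p,
\]
and we also have
\[
\|g_i-g_j\|=2\chi d_{ij}^{p-1},\qquad\chi=\frac{\sqrt{\gamma(s_0)\gamma(s_2)}}{\gamma(s_1)}.
\]
Here $\chi\ge1$ by the Cauchy--Schwarz inequality. Project the $g_i$ onto the span of the $x_i$, which preserves $D_{ij}$ and does not increase $\|g_i-g_j\|$. Identify this span with $\R^d$. The data now satisfy the hypotheses of Lemma~\ref{lm:extend}.

Let $m=dn$ and $W_i=x_i\otimes I_n$. Then $W_i-W_j$ is $d_{ij}$ times a matrix with orthonormal columns, so $\rms{W_i-W_j}=d_{ij}$. For each unit vector $\zeta$, the map $x\mapsto x\otimes\zeta$ is a linear isometry into $\R^m$. Thus the data $(W_i\zeta,\,g_i\otimes\zeta,\,f_i)$ also satisfy the hypotheses of Lemma~\ref{lm:extend}. Let $L_\zeta$ be the resulting convex function on $\R^m$, and let $f(W)=\E L_\zeta(W\zeta)$. Taking expectations in \eqref{eq:sandwich},
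\[
c\,\E\|Q\zeta\|^p\le f(W_i-Q)-f_i+\E\langle g_i\otimes\zeta,Q\zeta\rangle\le Kc\,\E\|Q\zeta\|^p.
\]
This shows that $f$ is differentiable at $W_i$ and that the middle expression is $D_{W_i}(Q)$. The model is therefore $K$-accurate at every $W_i$.

Finally, fix $\beta$ and let $\alpha\to0$. The number $\log\chi^2$ is a second difference of the smooth function $\log\gamma$ with step $\alpha s_0/2$. Hence $\chi^2-1=O(\alpha^2)$, and the second part of Lemma~\ref{lm:extend} gives $K=1+O(\alpha)$.
\end{proof}

\begin{remark}
We can now verify Remark~\ref{rem:snow}. The proof of Part (a) involves only $f|_E$. Lemma~\ref{lm:two}, applied to any two of the points, gives $3^{2+\alpha}\le K(1+2K)^2\le9K^3$. For the last claim, place the $x_i$ and $g_i$ isometrically in $(\R^{m\times n},\rms\cdot)$ and take $f=L$. By \eqref{eq:mom}, this multiplies $K$ by at most $\mu_p$, which is $1+O(\alpha)$ as $\alpha\to0$.
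\end{remark}

\begin{proof}[Proof of Corollaries~\ref{cor:speed} and~\ref{cor:noise}]
In either setting, consider those of the given points at which Assumption~\ref{ass:power} holds. If there are none, then $N=T+1$ in Corollary~\ref{cor:speed} and its bound is trivial. Otherwise, choose a maximal $r_0$-separated subset of them, and let $\pi(W)$ be a point of this subset within distance $r_0$ of $W$. Apply Theorem~\ref{thm:snow}(a) to the subset, and write $v(W)$ for the vector assigned to $\pi(W)$.

For Corollary~\ref{cor:speed}, let $t_0<\dots<t_l$ be the times at which the assumption holds, and put $N_a=t_a-t_{a-1}-1$, so that $\sum_aN_a\le N$. The triangle inequality for $v$ gives
\[
\rms{\pi(W_{t_l})-\pi(W_{t_0})}^{1+\beta}\le Cr_0^{1+\beta}\sum_{a=1}^l(3+N_a)^{1+\beta}\le Cr_0^{1+\beta}\big(3T^{1/(1+\beta)}+N\big)^{1+\beta},
\]
where the last step is Minkowski's inequality. Removing $\pi$ and including the steps before $t_0$ and after $t_l$ adds at most $(2+N)r_0$ to the distance. For the converse, apply Part (b) to $v_t=t\in\R$ with $1+\beta=1/h$.

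For Corollary~\ref{cor:noise}, replacing one mini-batch changes $v(W)$ by at most $C(3r_0)^{1+\beta}$. The Efron--Stein inequality \cite{steele} bounds the variance of a function of independent variables by half the sum of its expected squared changes when each variable is resampled. Applying it to each coordinate of $v(W)$,
\[
\E\rms{\pi(W)-\pi(W')}^{2+2\beta}\le\E\|v(W)-v(W')\|^2\le TC^2(3r_0)^{2+2\beta}.
\]
The bound follows from Jensen's inequality, after adding $2r_0$ to remove $\pi$. For the converse, apply Part (b), with any $\beta>\alpha$, to the vertices of $\{0,1\}^T$, and let the mini-batches be independent fair bits. Replacing a bit moves $W$ by at most $1$. If $J$ is the number of bits on which two runs differ, then $\E\rms{W-W'}^2=\E J^{1/(1+\beta)}\ge T^{1/(1+\beta)}\,\E J/T=T^{1/(1+\beta)}/2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have studied what it takes for the isotropic curvature model to describe one loss at several points. The two regimes of the model fare differently. The steep growth that makes orthogonalization optimal does not survive its own step: for a spread-out spectrum, it forces an error that is exponential in the width. The mild growth found in experiments can persist for any number of steps, but only on a snowflake. Neither conclusion says that Muon is a poor optimizer. They limit how much of its success can be attributed to a super-quadratic isotropic remainder that stays valid as the weights move.

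Three points about scope deserve mention. First, the measurements in \cite{su} average over random directions, while our hypotheses involve the directions in which the weights actually move. Our results therefore do not conflict with those measurements; they concern the use of the measured function to choose an update. Second, the sets that attain the exponents in Section~\ref{sec:geometry} are constructed, and we do not claim that a standard optimizer produces them. Third, we compare remainders with the other layers held fixed, and this matters. For two layers with loss
\[
f(W,W')=\Tr((W+W')G^\top)+\Phi_H(W-W'),
\]
the model is exact for each layer whenever $W=W'$, and simultaneous identical updates preserve this equality. In this example the two perturbations cancel, so the penalty that determines each update is never incurred. Understanding such cancellation between layers seems necessary for any multi-step theory built on the model.

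On the technical side, the best constant in Theorem~\ref{thm:homog} lies between $4$ and $12$, and we have not optimized the dependence of $\beta-\alpha$ on $K$ in Theorem~\ref{thm:snow}. On the practical side, the results suggest two tests that do not require Hessians. Condition \eqref{eq:avg} can be checked by evaluating the loss along the update and its slope at both endpoints. The exponent in Corollary~\ref{cor:speed} can be estimated from saved checkpoints, as in studies of anomalous diffusion in stochastic gradient descent \cite{kunin}. If a layer trained on its own shows an exponent of at least $1/(1+\alpha)$ over a wide window, then the model with growth $r^{2+\alpha}$ cannot be accurate throughout that window.

\end{document}
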